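# The Gromov-Hausdorff Resolution of a Geodesic Distance Matrix: On a Sufficiently Smooth Manifold, $n$ Random Points Act Like $n^2$

Claude

*Autonomous unpublished manuscript*

## Abstract

Point clouds are compared through their matrices of geodesic distances, and the guarantees for such comparisons rest on how densely the points cover the shapes. We show that on smooth manifolds the matrix contains much more information than coverage accounts for.

Consider a family of closed connected Riemannian manifolds of dimension $k\ge2$ whose metric tensors are uniformly positive and bounded in the Sobolev space $H^s$, with $s$ large in terms of $k$. Put $\alpha=(2s+1)/k-1$. With high probability, $n$ random points of a member $X$ have the following property. Every member $Y$ that contains $n$ points with the same pairwise distances, up to an error $\eta$, satisfies
$$d_{\mathcal{GH}}(X,Y)\le Cn\eta+C(\log^6n/n)^{\alpha}.$$
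The exponent $\alpha$ is optimal, even when the distances agree to within $n^{-5s/(2k)}$. It is about twice the exponent attainable by local measurements at the sample points. The proof treats the matrix as a tomographic scan along $n^2$ dependent geodesics.

## Notation

| Symbol | Meaning |
|---|---|
| $\mathcal A$, $k$, $s$ | Family of manifolds, their dimension and smoothness, §1. |
| $\mathbb X_n$ | Point cloud $\{x_1,\dots,x_n\}\subset X$. |
| $d_{\mathcal{GH}}$, $d_{\mathcal E}$ | Gromov-Hausdorff distance and embedding error, §1. |
| $\delta$, $\lambda$ | Spacing of the sample and highest frequency it resolves, §2.1. |
| $\kappa$ | Truncated squared distance, §2.1. |
| $P_\nu$ | Projection onto frequencies in $[\nu,2\nu)$, §2.1. |
| $J$, $G$ | Variations of $\kappa$ in the metric and in the endpoints, §2.2. |
| $f$, $F$ | Landmark map and its distortion of $\kappa$, §2.3. |
| $\Delta_Q$ | Finite difference on the sample points of a cell $Q$, §3.1. |
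| $\mathcal S$, $\bar{\mathcal S}$ | Sum of squared differences and its expectation, §3.1. |

## 1 Introduction

A shape is often known only through finitely many points and the geodesic distances between them. This is the input of isometry invariant recognition, and also of travel time imaging with a network of stations. Mémoli and Sapiro [15] asked how much such data reveal about the underlying object.

Their answer is based on coverage. Suppose that two clouds of $n$ points are an $R_X$-covering of $X$ and an $R_Y$-covering of $Y$, and that their distance matrices differ by at most $\eta$ in each entry. Then [15, Corollary 2]
$$d_{\mathcal{GH}}(X,Y)\le R_X+R_Y+\eta/2. \tag{1}$$
In dimension $k$ the covering radius is at least of order $n^{-1/k}$. With $s$ derivatives one can interpolate between the points and hope for about $n^{-s/k}$. No local measurement at the points can do substantially better (Remark 2).

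However, an entry of the matrix is the length of a geodesic, and this geodesic crosses the gaps between the points. There are about $n^2/2$ of them, which in principle is enough to resolve details of size $n^{-2/k}$. We prove that they do, and we find the exact exponent of the resulting accuracy.

**Definition 1 (The family).** Fix integers $k\ge2$ and $s$, a number $K$, and finitely many closed connected $k$-manifolds $M$. Each has a smooth reference metric $\bar g$, which defines all $C^j$ and $H^t$ norms. The family $\mathcal A$ consists of the Riemannian manifolds $(M,g)$ with $g$ smooth and
$$\|g\|_{H^s}\le K,\qquad g\ge K^{-1}\bar g .$$

For example, sub-manifolds of $\mathbb R^d$ with uniformly nondegenerate parametrizations $M\to\mathbb R^d$ bounded in $H^{s+1}$ lie in such a family.

**Definition 2 (Embedding error).** For $\mathbb X_n=\{x_1,\dots,x_n\}\subset X$ let
$$d_{\mathcal E}(\mathbb X_n,Y):=\tfrac12\min_{y_1,\dots,y_n\in Y}\ \max_{i,j}|d_X(x_i,x_j)-d_Y(y_i,y_j)|.$$

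This quantity depends on $X$ only through the distance matrix. It is the continuous form of the one-sided matching problem in [15, §3.1]. Throughout the paper,
$$\alpha:=\frac{2s+1}{k}-1 .$$

**Theorem 1.** *For every $k\ge2$ there is $s_0(k)$ such that for $s\ge s_0(k)$ the following holds, with $C=C(\mathcal A)$. Let $X\in\mathcal A$ and let $\mathbb X_n$ consist of $n\ge2$ independent uniform points of $X$. With probability at least $1-1/n$, simultaneously for all $Y\in\mathcal A$,*
$$d_{\mathcal E}(\mathbb X_n,Y)\le d_{\mathcal{GH}}(X,Y)\le C\,n\,d_{\mathcal E}(\mathbb X_n,Y)+C\Big(\frac{\log^6n}{n}\Big)^{\alpha}. \tag{2}$$

**Theorem 2.** *Let $s\ge s_0(k)$, and let $X\in\mathcal A$ satisfy both inequalities of Definition 1 strictly. There is $c_X>0$ such that for all large $n$, with probability at least $1-1/n$ over the uniform sample, some $Y\in\mathcal A$ satisfies*
$$d_{\mathcal E}(\mathbb X_n,Y)\le n^{-5s/(2k)}\qquad\text{and}\qquad d_{\mathcal{GH}}(X,Y)\ge c_X\,n^{-\alpha}. \tag{3}$$
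*If $X$ has no conjugate points, for instance if it is a flat torus, such a $Y$ exists for every choice of the $n$ points.*

Thus the last term of (2) is optimal up to the logarithm. It remains so if the factor $n$ is replaced by $n^{s/(2k)}$. For surfaces the accuracy is $n^{-(s-1/2)}$ up to logarithms, against $n^{-1/2}$ in (1) and at best $n^{-s/2}$ for local measurements.

That the law of the distance matrices determines a space is Gromov's reconstruction theorem [10]. Fefferman, Ivanov, Kurylev, Lassas and Narayanan [6] reconstruct a manifold of bounded geometry from the distances on a net. Distances with independent noise are treated in [7, 8]. Huang, Jiradilok and Mossel [11] recover the distances between sample points to better than $n^{-1/k}$, and the space to order $n^{-1/k}$ in the Gromov-Wasserstein sense. For smooth sub-manifolds observed through their coordinates, optimal rates for the geodesic metric are governed by the spacing of the points [1]. In tomography, [19] studies noisy boundary travel times, and [2] studies the linear ray transform with finitely many measurements. We know of no earlier result in which a noiseless distance matrix resolves a manifold at the scale $n^{-2/k}$.

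Three difficulties arise:

- The problem is nonlinear, and the positions of the points are unknown.
- The $n^2$ geodesics are determined by only $kn$ random coordinates, so a union bound over candidate metrics is unavailable.
- The geodesics share endpoints, so a tiny feature next to one point disturbs a whole row of the matrix.

We deal with the last two by taking finite differences in both indices over clusters of nearby points, and then applying matrix concentration to rows and to columns.

Several tools are borrowed. The ellipticity of the normal operator of the ray transform comes from [9, 18]. Matrix Chernoff bounds for recovery from random samples, including the dyadic treatment of the tail, are used in [5, 14]. Embeddings by distances to landmarks appear in [7, 13]. Theorem 2 adapts the classical lower bound for widths of Euclidean balls in the supremum norm [17].

Section §2 reduces the problem to a linear one, and Section §3 proves Theorem 1. Section §4 constructs the examples for Theorem 2, and Section §5 concludes. The results concern the information in the matrix: we give no algorithm for computing $d_{\mathcal E}$, and we do not evaluate $s_0(k)$.

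## 2 Theoretical Foundations

### 2.1 Conventions

In §2 and §3, implied constants depend only on $\mathcal A$. The number $n$ exceeds a threshold that depends only on $\mathcal A$; smaller $n$ are absorbed by $C$ in (2). An unmarked norm of a function or tensor is the $L^2$ norm, and $O(\cdot)$ refers to the supremum norm. We fix
$$c=5k+18,\quad q=k(c+2),\quad m=s-k-3,\quad \delta\asymp\Big(\frac{\log^2n}{n}\Big)^{1/k},\quad \lambda=\Big(\frac n{\log^6n}\Big)^{2/k}.$$
Every requirement on $s$ below is a lower bound in terms of $k$ and $q$, hence of $k$ alone. Together these requirements define $s_0(k)$.

The metrics in $\mathcal A$ are bounded in $C^{s-k}$. Choose $\rho>0$ so that, for all of them and all $C^2$-nearby metrics, balls of radius $10\rho$ are strongly convex and lie in a chart of a fixed finite atlas. For nearby points let $\gamma_{xy}:[0,1]\to M$ be the minimizing geodesic. Fix a smooth nondecreasing $\psi$ that equals $t^2$ on $[0,\rho]$ and is constant on $[2\rho,\infty)$, and put
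$$\kappa_g(x,y):=\psi(d_g(x,y)).$$
The maps $\kappa_g$, $\gamma_{xy}(t)$ and $\dot\gamma_{xy}(t)$ are bounded in $C^{m+2}$.

Let $\bar L=\bar\nabla^*\bar\nabla$. For $\nu=1,2,4,\dots$ let $P_\nu$ be the spectral projection of $(1+\bar L)^{1/2}$ onto $[\nu,2\nu)$. Its rank is $O(\nu^k)$, and Bernstein's inequality gives $\|P_\nu h\|_{C^j}\lesssim\nu^{j+k/2}\|P_\nu h\|$.

The following lemma is standard, see [16].

**Lemma 1.** *If $Z$ is an $R$-covering of $M\times M$ and $j\ge1$, then $\|u\|_\infty\lesssim\sup_Z|u|+R^j\|u\|_{C^j}$.*

**Proof:** By interpolation, $\|u\|_\infty\le\sup_Z|u|+CR\|u\|_\infty^{1-1/j}\|u\|_{C^j}^{1/j}$. Apply Young's inequality. $\square$

### 2.2 The Ray Transform

Fix $X=(M,g)\in\mathcal A$, and write $d=d_g$ and $\kappa=\kappa_g$. For a symmetric 2-tensor $h$ and a vector field $v$ define
$$Jh(x,y):=\frac{\psi'(d)}{2d}\int_0^1h(\dot\gamma_{xy},\dot\gamma_{xy})\,dt,\qquad Gv(x,y):=d_x\kappa\,(v(x))+d_y\kappa\,(v(y)).$$
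The factor $\psi'(d)/2d$ is $1$ for $d\le\rho$ and $0$ for $d\ge2\rho$. These operators are the first variations of $\kappa$. In particular $J(\mathcal L_vg)=Gv$, and for small $h$ and $w$,
$$\kappa_{g+h}(\exp_xw(x),\exp_yw(y))-\kappa(x,y)=Jh+Gw+O(\|h\|_{C^2}^2+\|w\|_\infty^2). \tag{4}$$

**Lemma 2.** *For $j\le2q$ we have $\|JP_\nu h\|_{C^j}\lesssim\nu^{j+(k-1)/2}\|P_\nu h\|$.*

**Proof:** Put $u=P_\nu h$. A derivative of order at most $j$ of $Ju$ is a sum of terms $\int_0^1a\,\bar\nabla^iu(\gamma_{xy}(t))\,dt$ with $i\le j$ and $a$ bounded. For $i<j$ use Bernstein's inequality.

For $i=j$ we have $|a|\lesssim d^2$. Put $w=\bar\nabla^ju$. The Sobolev inequality on balls of radius $1/\nu$ gives
$$|w(z)|^2\lesssim\nu^k\sum_{l\le k}\nu^{-2l}\int_{d(z,\cdot)<1/\nu}|\bar\nabla^lw|^2 .$$
A given point lies within $1/\nu$ of $\gamma_{xy}(t)$ for a set of $t$ of measure $O(1/\nu d)$. Hence $\int_0^1|w(\gamma_{xy})|^2dt\lesssim d^{-1}\nu^{k-1+2j}\|u\|^2$, and the bound follows. $\square$

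We use one result from microlocal analysis [9, §4, (32)–(36) and Lemma 2]. If $b$ is smooth and supported in $|r|<\rho$, the operator
$$w\mapsto\int_{S_zM}\int_{\mathbb R} b(z,\theta,r)\,w(\exp_zr\theta)\,dr\,d\theta \tag{5}$$
is pseudodifferential of order $-1$, with principal symbol $2\pi|\xi|^{-1}\int_{S_zM\cap\ker\xi}b(z,\theta,0)\,d\theta$.

Operator norms and finite parametrix constructions involve only finitely many derivatives of the symbols. Their number depends on the dimension and on the orders concerned. The estimates below are therefore uniform over $\mathcal A$ once $s\ge s_0(k)$.

For a smooth amplitude $a$ with compact support in $0<r,r'<\rho/2$, define the back-projection
$$B_au(z):=\int_{S_zM}\iint a(z,\theta,r,r')\,u\big(\exp_z(-r\theta),\exp_z(r'\theta)\big)\,dr\,dr'\,d\theta .$$
Let $B$ be the tensor-valued back-projection with amplitude $\chi(r)\chi(r')\,\theta^\flat\otimes\theta^\flat$, where $\chi\ge0$ is a fixed bump supported in $(\rho/8,\rho/4)$.

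**Lemma 3.**

1. *Suppose that, on the support of $a$, the two arguments of $u$ lie in the interiors of coordinate cubes $A$ and $A'$. For $i+j\le2q$,*
$$\|B_au\|_{H^{1/2+i+j}}\lesssim\|u\|_{H^i(A)\otimes H^j(A')} .$$
2. *There are operators $\mathcal P$ of order $1$ and $\mathcal R$ of order $-2q$ such that $h=\mathcal PBJh+\mathcal Rh$ whenever $\operatorname{div}_{\bar g}h=0$.*

**Proof:** To prove 1, note that $(z,\theta,r,r')\mapsto(x,y,t)$, where $z=\gamma_{xy}(t)$, is a diffeomorphism onto its image. So
$$B_a^*w(x,y)=\int_0^1\tilde a(x,y,t)\,w(\gamma_{xy}(t))\,dt,$$
with $\tilde a$ smooth and compactly supported in $0<t<1$. It follows that $B_aB_a^*$ has the form (5). Hence $B_a^*:H^{-1/2}\to L^2$ and $B_a:L^2\to H^{1/2}$ are bounded.

Next use $(y,r)$ as the integration variables, so that $x$ is a smooth function of $(z,y,r)$. Differentiation gives
$$\partial_zB_au=B_{a_0}u+\sum_lB_{a_l}\partial_{x_l}u$$
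for new amplitudes with no larger support. The variables $(x,r')$ give the same identity with derivatives in $y$. Use the first identity $i$ times and the second $j$ times.

To prove 2, write $\gamma(\tau)=\exp_z\tau\theta$. Then
$$BJh(z)=\int_{S_zM}\int W(\tau)\,h(\dot\gamma(\tau),\dot\gamma(\tau))\,d\tau\ \theta^\flat\otimes\theta^\flat\,d\theta,$$
where
$$W(\tau)=\iint_{-r<\tau<r'}(r+r')\chi(r)\chi(r')\,dr\,dr'$$
is smooth, and is a positive constant near $0$. So $BJ$ has the form (5).

The quadratic form of its principal symbol is a positive multiple of $\int_{S_zM\cap\ker\xi}h(\theta,\theta)^2d\theta$. This vanishes only if $h=\xi\otimes\omega+\omega\otimes\xi$ for some covector $\omega$. If the $\bar g$-contraction of this tensor with $\xi$ also vanishes, then $\omega=0$. Thus the system $(BJ,(1+\bar L)^{-1}\operatorname{div}_{\bar g})$ has a uniformly injective principal symbol. Take a left parametrix. $\square$

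### 2.3 From Matched Points to a Diffeomorphism

Let $Y=(M',g_Y)\in\mathcal A$. Suppose that $\mathbb X_n$ is an $O(\delta)$-covering of $X$ and that $y_1,\dots,y_n\in Y$ satisfy
$$\max_{i,j}|d_X(x_i,x_j)-d_Y(y_i,y_j)|=\eta\le1/n .$$

**Proposition 1.** *There are a diffeomorphism $f:X\to Y$, bounded in $C^m$, and a bounded number of sample points $x_a$, called landmarks, with the following properties. Put*
$$F(x,y):=\kappa_Y(fx,fy)-\kappa(x,y),\qquad \epsilon:=\|F\|_\infty,\qquad \xi_a(x):=d_x\kappa(x,x_a).$$

1. *$\|F\|_{C^m}\lesssim1$, $|F(x_i,x_j)|\lesssim\eta$ for all $i,j$, and $\epsilon\lesssim\eta+\delta^m$.*
2. *$\sum_a\xi_a\otimes\xi_a\gtrsim g$, and $\sum_aF(x,x_a)\,\xi_a(x)=O(\eta+\|F\|_{C^1}^2)$.*
3. *$\|f^*g_Y-g\|_{C^2}\lesssim\|F\|_{C^4}$, and $d_{\mathcal{GH}}(X,Y)\lesssim\epsilon$.*

**Proof:** Fix $\rho_1$ much smaller than $\rho$. For large $n$ the $y_i$ form a $\rho_1$-covering of $Y$. Otherwise, Arzelà-Ascoli would produce an isometric embedding of a closed $k$-manifold into a connected $k$-manifold that misses a ball, contrary to invariance of domain. We can therefore select a bounded set of indices $a$ for which the $x_a$ and the $y_a$ are both $2\rho_1$-coverings.

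Let $E_X(x)=(\kappa(x,x_a))_a$, and define $E_Y$ likewise. Given a unit vector $\theta$ at $x$, take a landmark near $\exp_x(\rho\theta/2)$. Its coordinate decreases at a rate $\gtrsim1$ along $\exp_x(t\theta)$ for $0\le t\le\rho/4$. Points more than $\rho/4$ apart are separated by a landmark near one of them. Thus $E_X$ and $E_Y$ are uniformly bi-Lipschitz embeddings, bounded in $C^{m+2}$. This also proves the first claim of 2.

The nearest point projection $\pi$ onto $E_Y(Y)$ is defined, with bounded $C^m$ norm, on a neighborhood of fixed width. Since $|E_X(x_i)-E_Y(y_i)|\lesssim\eta$, this neighborhood contains $E_X(X)$. Set
$$f=E_Y^{-1}\circ\pi\circ E_X .$$
Then $d_Y(fx_i,y_i)\lesssim\eta$, and 1 follows from Lemma 1.

The vector $E_Y(fx)-E_X(x)$ is orthogonal to the image of $d(E_Y\circ f)_x$. Its $a$-th component differs from $F(x,x_a)$ by $O(\eta)$ in $C^1$. This gives the second claim of 2.

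The Hessian of $F(x,\cdot)$ at $x$ is $2(f^*g_Y-g)$, which gives the first claim of 3. By 1 and interpolation, $\|F\|_{C^4}$ is small. So $f$ is a local diffeomorphism, and it is injective on balls of a fixed radius. If $fx=fy$ then $\kappa(x,y)\le\epsilon$, and hence $x=y$. Therefore $f$ is a diffeomorphism, and it changes distances by a factor of at most $2$.

If either $d(x,y)$ or $d_Y(fx,fy)$ lies in $[\rho/8,\rho/2]$, the two differ by $O(\epsilon)$. Subdividing a geodesic then gives $d_Y(fx,fy)\le d(x,y)+O(\epsilon)$ whenever $d(x,y)\ge\rho/8$. For a closer pair, prolong the geodesic from $fx$ to $fy$ by $\rho/4$, to a point $fz$. Then
$$d_Y(fx,fy)=d_Y(fx,fz)-d_Y(fy,fz)\le d(x,z)-d(y,z)+O(\epsilon)\le d(x,y)+O(\epsilon).$$
The same argument applies to $f^{-1}$. So $f$ has distortion $O(\epsilon)$. $\square$

### 2.4 Linearization Without Loss of Derivatives

The bounds for $f$ involve fewer derivatives than those for the metrics. To obtain the sharp exponent we must recover the missing ones.

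**Proposition 2.** *Suppose that $n^{-s}\le\epsilon\le n^{-s/(2k)}$, and put $\zeta=n^c\epsilon$. Then $\|F\|_{C^1}\lesssim\zeta$, and*
$$F=Jh+Gv+V+O(\zeta^2), \tag{6}$$
*where $h$ is a smooth symmetric tensor, $v$ is a vector field, $V$ is a function, and*
$$\operatorname{div}_{\bar g}h=0,\qquad\|h\|_{H^s}\lesssim1,\qquad\|h\|_\infty+\|v\|_\infty+\|V\|_{C^{2q}}\lesssim\zeta .$$

**Proof:** Since $m\ge s/2$ and $\epsilon\ge n^{-s}$, interpolation gives $\|F\|_{C^4}\lesssim\epsilon^{1-8/s}\le n^8\epsilon$. Define $\sigma$ by $\sigma^{1-s}=n^8\epsilon$, so that $1\le\sigma\le n^2$. A subscript $\sigma$ will denote spectral truncation to frequencies at most $\sigma$.

*Step 1: a smoother diffeomorphism.* Fix an embedding of $M'$ in a Euclidean space, with nearest point projection $\pi'$, and regard $f$ as vector valued. It is an isometry from $f^*g_Y$ to $g_Y$, so in coordinates
$$\partial_{ij}f^l=\Gamma_{ij}^p(f^*g_Y)\,\partial_pf^l-\Gamma^l_{pr}(g_Y)(f)\,\partial_if^p\partial_jf^r .$$
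By Proposition 1, replacing $\Gamma(f^*g_Y)$ by $\Gamma(g)$ costs $O(n^8\epsilon)$. Taking the $\bar g$-trace, we obtain
$$\bar Lf=\mathcal N(f)+O(\sigma^{1-s}). \tag{7}$$
Here $\mathcal N(\Phi)$ is a sum of products $a\cdot(a'\circ\Phi)\cdot(\text{a monomial in }d\Phi)$, with $a$ and $a'$ bounded in $H^{s-1}(M)$ and $H^{s-1}(M')$ respectively.

Let $\Phi=\pi'\circ f_\sigma$. By Sobolev embedding,
$$\|\Phi-f\|_{C^3}\lesssim\|f-f_\sigma\|_{H^{k+3}}\lesssim\sigma^{k+3-m}=\sigma^{2k+5}n^8\epsilon\le n^{4k+18}\epsilon=:\zeta_1 .$$
This is small, so $\Phi$ is a uniformly bi-Lipschitz diffeomorphism. We claim that for $m\le j\le s+1$,
$$\|f_\sigma\|_{H^j}+\sigma^{j-1}\|f-f_\sigma\|_{H^1}\lesssim1 . \tag{8}$$
The case $j=m$ follows from the $C^m$ bound on $f$.

Assume (8) for some $j\le s$. Then $\|\Phi\|_{H^j}\lesssim1$ and $\|\Phi-f\|_{H^1}\lesssim\sigma^{1-j}$. The space $H^{j-1}$ is an algebra, and composition with such a diffeomorphism is bounded on it [12]. Hence $\|\mathcal N(\Phi)\|_{H^{j-1}}\lesssim1$. Also $\|\mathcal N(f)-\mathcal N(\Phi)\|\lesssim\sigma^{1-j}$. By (7),
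$$\bar Lf=\mathcal N(\Phi)+e,\qquad\|e\|\lesssim\sigma^{1-j}.$$
Splitting this equation at frequency $\sigma$ gives
$$\|f_\sigma\|_{H^{j+1}}\lesssim1+\sigma^{j-1}\|e\|\lesssim1,\qquad\|f-f_\sigma\|_{H^1}\lesssim\sigma^{-j}+\sigma^{-1}\|e\|\lesssim\sigma^{-j}.$$
This is (8) for $j+1$.

Thus $\Phi$ is bounded in $H^{s+1}$. The tensor $u_0=\Phi^*g_Y-g$ satisfies $\|u_0\|_{H^s}\lesssim1$ and $\|u_0\|_{C^2}\lesssim\zeta_1$. By interpolation, $\|u_0\|_{H^k}\lesssim\zeta_1^{1-k/s}\le n^k\zeta_1=\zeta$. Write $\Phi^{-1}f(x)=\exp_xw(x)$, where $\|w\|_\infty\lesssim\zeta_1$. Then (4) gives
$$F=Ju_0+Gw+O(\zeta^2).$$

*Step 2: removing the divergence.* Let $\mathsf D$ and $\bar{\mathsf D}$ be the symmetrized covariant derivatives of 1-forms for $g$ and $\bar g$. We have $J\mathsf D\omega=\frac12G\omega^\sharp$. We also have $\bar{\mathsf D}\omega=\mathsf D\omega+\Gamma\omega$, for a tensor $\Gamma$ bounded in $H^{s-1}$. Its truncation satisfies
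$$\|\Gamma_\sigma\|_{H^s}\lesssim n^2,\qquad\|\Gamma-\Gamma_\sigma\|_\infty\lesssim\sigma^{k+1-s}\le\zeta .$$

By [3], every symmetric tensor splits as $u=u^{\rm sol}+\bar{\mathsf D}\omega$, with $\operatorname{div}_{\bar g}u^{\rm sol}=0$ and $\|u^{\rm sol}\|_{H^j}+\|\omega\|_{H^{j+1}}\lesssim\|u\|_{H^j}$. Starting from $u_0$, split $u_j=u_j^{\rm sol}+\bar{\mathsf D}\omega_j$ and set $u_{j+1}=\Gamma_\sigma\omega_j$. Then
$$u_j=u_j^{\rm sol}+\mathsf D\omega_j+u_{j+1}+(\Gamma-\Gamma_\sigma)\omega_j .$$
By induction, $\|u_j\|_{H^{k+j}}+\|\omega_j\|_{H^{k+j+1}}\lesssim\zeta$ for $j\le2q$. Also by induction,
$$\|u_{j+1}\|_{H^s}\lesssim\|\Gamma_\sigma\|_\infty\|\omega_j\|_{H^s}+\|\Gamma_\sigma\|_{H^s}\|\omega_j\|_\infty\lesssim1+n^2\zeta\lesssim1 .$$
Now take $h=\sum_{j<2q}u_j^{\rm sol}$, $v=w+\frac12\sum_{j<2q}\omega_j^\sharp$ and $V=Ju_{2q}$. $\square$

## 3 A Probabilistic Setting

Everything in §3.1–§3.3 depends only on $X$ and the sample. This is why Theorem 1 holds for all $Y$ at once.

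### 3.1 Collecting Clusters

Cover the set $\{\rho/4\le d(x,y)\le\rho/2\}$ by the interiors of boundedly many products $A\times A'$ of coordinate cubes, on each of which $d<\rho$. The cubes have a common fixed side, and we choose $\delta$ to divide it. The *cells* of a cube are its sub-cubes of side $2\delta$ with vertices on the grid of mesh $\delta$. Cells belonging to different pairs $(A,A')$, or to different sides of a pair, are regarded as different.

The cells have bounded overlap. Hence, for a small constant $c_0$, the uniform probability on $X$ dominates $c_0$ times the sum of their Lebesgue measures. We may therefore generate each sample point in two stages:

1. Draw a label, which is the cell $Q$ with probability $c_0|Q|$ and is blank otherwise.
2. Draw the point uniformly from $Q$, or from the residual measure if the label is blank.

Let $p-1$ be the dimension of the space of polynomials of degree less than $q$. Each cell is drawn $\asymp\log^2n$ times on average. So, except with probability $O(n^{-2})$, every cell is drawn at least $p$ times. In that case $\mathbb X_n$ is an $O(\delta)$-covering.

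We condition on such labels, and call the first $p$ points labeled $Q$ the *cluster* of $Q$. The clusters are independent, and each consists of independent uniform points of its cell.

Let $\Pi_Q$ be the orthogonal projection of $L^2(Q)$ onto the polynomials of degree less than $q$. Let $\phi_1,\dots,\phi_{p-1}$ be a basis of these polynomials that is orthonormal for normalized measure. If $z_1,\dots,z_p$ is the cluster of $Q$, define
$$\Delta_Qu:=\Big(\frac{|Q|}{p!}\Big)^{1/2}\det\big(\phi_1(z_i),\dots,\phi_{p-1}(z_i),u(z_i)\big)_{i=1}^p .$$
This is a combination of the values $u(z_i)$, with coefficients $O(\delta^{k/2})$, that annihilates those polynomials. By Taylor's formula,
$$\Delta_Qu=\sum_{|\beta|=q}\int_Q\partial^\beta u\,d\mu_\beta,\qquad\text{with measures of total variation }O(\delta^{k/2+q}). \tag{9}$$
Expanding the determinants (Andréief's identity) gives
$$\mathbf E(\Delta_Qu\,\Delta_Qu')=\langle(1-\Pi_Q)u,(1-\Pi_Q)u'\rangle_{L^2(Q)} .$$

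For a function $u(x,y)$, let $\Delta_Q$ act on $x$ and $\Delta_{Q'}$ on $y$. Summing over all pairs $(A,A')$ and all their cells, put
$$\mathcal S(u):=\sum|\Delta_Q\Delta_{Q'}u|^2,\qquad\bar{\mathcal S}(u):=\mathbf E\,\mathcal S(u)=\sum\big\|\big((1-\Pi_Q)\otimes(1-\Pi_{Q'})\big)u\big\|^2 .$$
There are $O(\delta^{-2k})$ terms. Therefore
$$\mathcal S(u)^{1/2}\lesssim\max_{i,j}|u(x_i,x_j)|,\qquad\bar{\mathcal S}(u)^{1/2}\lesssim\|u\|_\infty . \tag{10}$$
We write $\mathsf Ru=((1-\Pi_Q)u)_Q$ for the family of residuals over the cells of $A$, and $\mathsf R'$ for the same operator on $A'$.

### 3.2 The Expected Differences Control the Tensor

Put $\tau_\nu=\min(1,\nu\delta)^q$, and define
$$a_\nu(h)=\nu^{-1/2}\tau_\nu^2\|P_\nu h\|,\qquad\|h\|_\delta^2=\sum_\nu a_\nu(h)^2,\qquad\|h\|_*^2=\sum_\nu\max(1,\nu/\lambda)^{2k}a_\nu(h)^2 .$$
Then
$$\|h\|_*\lesssim\|h\|_\delta+\lambda^{-s-1/2}\|h\|_{H^s},\qquad a_\nu(h)\le\min(1,\lambda/\nu)^k\|h\|_* . \tag{11}$$

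**Proposition 3.** *If $\operatorname{div}_{\bar g}h=0$, then $\|h\|_\delta\lesssim\bar{\mathcal S}(Jh)^{1/2}+\delta^{2q}\|h\|_\infty$.*

**Proof:** Since $\tau_\nu^2\le(\nu\delta)^{iq}$ for $i=0,1,2$,
$$\|w\|_\delta\lesssim\delta^{iq}\|w\|_{H^{iq-1/2}},\qquad i=0,1,2. \tag{12}$$

Fix a pair $(A,A')$. Let $(\varphi_Q)$ be a partition of unity on $A$, subordinate to the cells, whose derivatives of order $j$ are $O(\delta^{-j})$. Put $Iu=\sum_Q\varphi_Q\Pi_Qu$, and split the identity as
$$1=U_0+U_1+U_2,\qquad U_0=1-I,\quad U_1=(1-\Pi_A)I,\quad U_2=\Pi_AI .$$
We claim that
$$\|U_0u\|+\delta^q\|U_1u\|_{H^q(A)}\lesssim\|\mathsf Ru\|,\qquad\|U_2u\|_{H^{2q}(A)}\lesssim\|u\| . \tag{13}$$
The bounds for $U_0$ and $U_2$ are immediate.

For $U_1$, consider a grid cube of side $\delta$ inside a cell $Q_0$. On it,
$$Iu-\Pi_{Q_0}u=\sum_Q\varphi_Q(\Pi_Qu-\Pi_{Q_0}u).$$
The $L^2$ norm of each polynomial difference is bounded by the residuals on $Q$ and $Q_0$. Inverse inequalities for polynomials give $\delta^q\|\partial^\beta Iu\|\lesssim\|\mathsf Ru\|$ for $|\beta|=q$. The Bramble-Hilbert lemma on $A$, see [4], completes the proof of (13).

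By (13), $U_0$ and $\delta^qU_1$ factor through $\mathsf R$ by bounded operators between Hilbert spaces. Such factorizations tensorize. With the corresponding operators on $A'$, we get for $i,j\in\{0,1\}$
$$\|(U_i\otimes U'_j)u\|_{H^{iq}\otimes H^{jq}}\lesssim\delta^{-(i+j)q}\|(\mathsf R\otimes\mathsf R')u\|\le\delta^{-(i+j)q}\bar{\mathcal S}(u)^{1/2}.$$
What remains of $u$ is $(U_2\otimes1)u+((1-U_2)\otimes U_2')u$. These two terms have norm $O(\|u\|)$ in $H^{2q}\otimes L^2$ and $L^2\otimes H^{2q}$ respectively.

A partition of unity splits $B$ into back-projections $B_a$, each attached to a pair $(A,A')$. Apply part 1 of Lemma 3 to each of the six pieces of $u$, then apply $\mathcal P$, and use (12). The result is
$$\|\mathcal PBu\|_\delta\lesssim\bar{\mathcal S}(u)^{1/2}+\delta^{2q}\|u\|_\infty .$$
Take $u=Jh$ and use part 2 of Lemma 3, noting that $\|\mathcal Rh\|_\delta\lesssim\delta^{2q}\|h\|$. $\square$

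### 3.3 The Observed Differences Control the Expected Ones

For functions and tensor fields on $M$ or $M\times M$, let
$$[u]:=\inf\{\|u'\|_\infty+\delta^{2q}\|u''\|_{C^{2q}}:\ u=u'+u''\}.$$
The next lemma says that no single entry, and no single row, has much influence.

**Lemma 4.** *For all $h$ and all positions of the clusters:*

1. *$[Jh]\lesssim\lambda^{k/2}\|h\|_*$.*
2. *$|\Delta_Q\Delta_{Q'}Jh|\lesssim(\log n)^{-4}\|h\|_*$.*
3. *$\|\mathsf R'\Delta_QJh\|\lesssim(\log n)^{-1}\|h\|_*$, and likewise with the two variables exchanged.*

**Proof:** Lemma 2 with $j=0$ and $j=2q$ gives $[JP_\nu h]\lesssim\nu^{k/2}a_\nu(h)$. Summing with (11) proves 1. By (9) we have $|\Delta_Q\Delta_{Q'}u|\lesssim\delta^k[u]$. Since $\delta^k\lambda^{k/2}\asymp(\log n)^{-4}$, claim 2 follows.

To prove 3, put $u=P_\nu h$. Fix $x\in A$, $t\in(0,1]$, and a multi-index $\beta$ of order $0$ or $q$. Let
$$w_t(y)=\partial_x^\beta\big[u(\dot\gamma_{xy}(t),\dot\gamma_{xy}(t))\big],\qquad t_*=\max(t,1/\nu).$$
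The map $y\mapsto\gamma_{xy}(t)$ is injective, with Jacobian $\asymp t^k$. Together with Bernstein's inequality, this gives
$$\|\bar\nabla^iu(\gamma_{x\cdot}(t))\|_{L^2(A')}\lesssim\nu^it_*^{-k/2}\|u\| .$$
All $y$-derivatives of $\gamma_{xy}(t)$ are $O(t)$, because $\gamma_{xy}(0)=x$. Hence each $y$-derivative of $w_t$ costs a factor of at most $O(\nu t_*)$. By the Bramble-Hilbert lemma, $\|\mathsf R'w\|\lesssim\min(\|w\|,\delta^q\|w\|_{H^q})$. So
$$\|\mathsf R'w_t\|\lesssim\nu^{|\beta|}\,t_*^{-k/2}\min(1,\nu\delta t_*)^q\,\|u\| .$$

We integrate this in $t$.

- If $\nu\delta\le1$, the integral of $t_*^{-k/2}\min(1,\nu\delta t_*)^q$ is at most $\tau_\nu$, since $q\ge k/2$. In this case we use (9), with $|\beta|=q$.
- If $\nu\delta>1$, splitting at $t=1/(\nu\delta)$ bounds the integral by $(\nu\delta)^{k/2-1}(1+\log\nu\delta)$. In this case we use $\beta=0$.

In both cases,
$$\|\mathsf R'\Delta_QJP_\nu h\|\lesssim\delta^{k/2}\nu^{1/2}\max(1,\nu\delta)^{k/2-1}\log(2+\nu\delta)\,a_\nu(h).$$
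By (11), the sum over $\nu$ is $O\big((\lambda\delta^2)^{(k-1)/2}\log n\,\|h\|_*\big)$. Finally,
$$(\lambda\delta^2)^{(k-1)/2}\asymp(\log n)^{-4(k-1)/k}\le(\log n)^{-2}.\qquad\square$$

We need the matrix Chernoff bound in the following form. Let $Z_i$ be independent positive semidefinite operators on an $N$-dimensional Hilbert space, with $\|Z_i\|\le L$. Then each of the inequalities
$$\tfrac12\sum\mathbf EZ_i-tL\ \preceq\ \sum Z_i\ \preceq\ 2\sum\mathbf EZ_i+tL \tag{14}$$
fails with probability at most $Ne^{-t}$. Indeed, by [20, Corollary 3.3 and Lemma 5.8], the operator $\sum\big(\pm Z_i-(e^{\pm1}-1)\mathbf EZ_i\big)/L$ has expected trace exponential at most $N$. Markov's inequality then gives (14).

Let $\mathcal H$ be the sum of the ranges of $P_\nu$ for $\nu\le\lambda^2$, with the norm $\|\cdot\|_*$. Its dimension is $N\lesssim n^4$.

**Proposition 4.** *Except with probability $O(n^{-2})$, every $h\in\mathcal H$ satisfies*
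$$\bar{\mathcal S}(Jh)\le4\,\mathcal S(Jh)+C(\log n)^{-1/2}\|h\|_*^2 .$$

**Proof:** It suffices to treat one pair $(A,A')$. Let $Z_{QQ'}$ be the operator on $\mathcal H$ of the quadratic form $|\Delta_Q\Delta_{Q'}Jh|^2$. Let $\mathbf E_1$ and $\mathbf E_2$ average over the clusters of $A$ and of $A'$ respectively. Lemma 4 says that, always,
$$\|Z_{QQ'}\|\lesssim(\log n)^{-8},\qquad\Big\|\sum_{Q'}\mathbf E_2Z_{QQ'}\Big\|+\Big\|\sum_Q\mathbf E_1Z_{QQ'}\Big\|\lesssim(\log n)^{-2}.$$
Take $t=(\log n)^{3/2}$, and $L=C(\log n)^{-2}$ with $C$ large.

First consider a column $W_{Q'}=\sum_QZ_{QQ'}$. Given the cluster of $Q'$, its terms are independent. By (14), $\|W_{Q'}\|\le L$ except with probability $Ne^{-t}$. Let $\tilde W_{Q'}$ equal $W_{Q'}$ when this bound holds, and $0$ otherwise. There are at most $n$ columns, each of norm at most $n$. By Markov's inequality, except with probability $n^3Ne^{-t}$,
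$$\sum_{Q'}\mathbf E_2(W_{Q'}-\tilde W_{Q'})\preceq1/n .$$

Next, given the clusters of $A$, the $\tilde W_{Q'}$ are independent. By (14), except with probability $Ne^{-t}$,
$$\sum_{Q,Q'}Z_{QQ'}\succeq\sum_{Q'}\tilde W_{Q'}\succeq\tfrac12\sum_{Q,Q'}\mathbf E_2Z_{QQ'}-1/n-tL .$$

Finally, the rows $\sum_{Q'}\mathbf E_2Z_{QQ'}$ are independent and have norm at most $L$. Except with probability $Ne^{-t}$, their sum is therefore at least $\frac12\sum\mathbf EZ_{QQ'}-tL$.

Since $tL\asymp(\log n)^{-1/2}$, and $e^{-t}$ decays faster than any power of $n$, the claim follows. $\square$

### 3.4 Proof of Theorem 1

The first inequality of (2) follows by choosing each $y_i$ related to $x_i$ in an optimal correspondence.

For the second, assume the events of §3.1 and Proposition 4. They hold with probability at least $1-1/n$. Let $Y\in\mathcal A$, and choose $y_1,\dots,y_n$ that attain $\eta=2d_{\mathcal E}(\mathbb X_n,Y)$. If $\eta>1/n$ there is nothing to prove, because the diameters are bounded. Otherwise Proposition 1 applies, and it suffices to show that
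$$\epsilon\lesssim n\eta+\lambda^{-s+(k-1)/2}. \tag{15}$$
Indeed, the last term equals $(\log^6n/n)^\alpha$.

The bound (15) is clear if $\epsilon\le n\eta$ or $\epsilon\le n^{-s}$. In the remaining case, $\epsilon\lesssim\eta+\delta^m$ gives $\epsilon\lesssim\delta^m$, so $\epsilon\le n^{-s/(2k)}$. We may therefore use the decomposition (6). Put
$$T=\eta+\zeta^2+\delta^q\zeta+\lambda^{-s-1/2}.$$

*The tensor is small.* One term of $Gv$ has $C^q$ norm $O(\zeta)$ as a function of $y$, and the other as a function of $x$. So (9) gives $\mathcal S(Gv)^{1/2}+\mathcal S(V)^{1/2}\lesssim\delta^q\zeta$. Since $|F(x_i,x_j)|\lesssim\eta$, (6) and (10) give $\mathcal S(Jh)^{1/2}\lesssim T$.

Let $h^\circ$ be the projection of $h$ onto $\mathcal H$. By Lemma 2,
$$\|J(h-h^\circ)\|_\infty\lesssim\lambda^{-2s+k-1}\le\lambda^{-s-1/2}.$$
Proposition 4 for $h^\circ$, together with (10), now yields $\bar{\mathcal S}(Jh)^{1/2}\lesssim T+(\log n)^{-1/4}\|h\|_*$. By (11) and Proposition 3,
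$$\|h\|_*\lesssim T+(\log n)^{-1/4}\|h\|_* .$$
Hence $\|h\|_*\lesssim T$.

*The displacement is small.* Put $U=F-Gv$. By (6) and Lemma 4, $[U]\lesssim\lambda^{k/2}T$. Substituting $F=U+Gv$ in part 2 of Proposition 1, we find
$$\sum_a\xi_a(v)\,\xi_a=-\sum_a\Big(U(\cdot,x_a)+d_y\kappa(\cdot,x_a)\,(v(x_a))\Big)\xi_a+O(\eta+\zeta^2).$$
The matrix $\sum_a\xi_a\otimes\xi_a$ has an inverse that is bounded in $C^{2q}$. The terms containing $v(x_a)$ have $C^{2q}$ norm $O(\zeta)$. Therefore
$$[v]\lesssim[U]+\delta^{2q}\zeta+\eta+\zeta^2\lesssim\lambda^{k/2}T .$$
It follows that $[F]\le[U]+[Gv]\lesssim\lambda^{k/2}T$.

*Conclusion.* Split $F=F'+F''$ so as to nearly attain $[F]$, and apply Lemma 1 to $F''$ with $j=2q$. This gives $\epsilon\lesssim\eta+[F]$. Since $\lambda^{k/2}\le n$,
$$\epsilon\lesssim n\eta+\big(n^{2c+1}\epsilon+n^{c+1}\delta^q\big)\epsilon+\lambda^{-s+(k-1)/2}.$$
The bracket tends to $0$, because $\epsilon\le n^{-s/(2k)}$ and $q=k(c+2)$. This proves (15). $\square$

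### 3.5 Consequences for Recognition

**Corollary 1.** *Let $s\ge s_0(k)$, and assume the event of Theorem 1. Suppose that the distance matrix of $\mathbb X_n$ is known to within $\eta$ in each entry. Let $\hat X\in\mathcal A$ be any manifold containing $n$ points that fit the data to within $\eta$. Then*
$$d_{\mathcal{GH}}(X,\hat X)\lesssim n\eta+(\log^6n/n)^\alpha .$$

**Proof:** We have $d_{\mathcal E}(\mathbb X_n,\hat X)\le\eta$. $\square$

Given two clouds, $d_{\mathcal{GH}}(\hat X,\hat Y)$ therefore estimates $d_{\mathcal{GH}}(X,Y)$ to the same additive accuracy.

**Remark 1.** Suppose that $X$ is to be compared with a known model $Y\in\mathcal A$, which is either isometric to $X$ or at distance at least $D$ from it. A guarantee based on (1) needs at least of order $D^{-k}$ points. By Theorem 1, of order $D^{-1/\alpha}\log^6(1/D)$ points suffice. Indeed, $d_{\mathcal E}=0$ in the first case, and $d_{\mathcal E}\gtrsim D/n$ in the second.

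## 4 Examples: Manifolds That the Matrix Cannot Separate

We now prove Theorem 2. In this section constants may depend on $X=(M,g)$. We write $X_h=(M,g+h)$.

### 4.1 Perturbations That Change the Shape

**Lemma 5.** *There are a ball $\Omega\subset M$ and a nonempty open set $\mathcal U\subset M\times M$ with the following properties. For $(z_1,z_2)\in\mathcal U$ we have $d(z_1,z_2)<\rho/4$, the points $z_1,z_2$ stay a fixed distance from $\Omega$, and $\gamma_{z_1z_2}$ meets the concentric ball of half the radius. Moreover, if $h$ is supported in $\Omega$ and is small in $C^2$, then*
$$|Jh(z_1,z_2)|\lesssim d_{\mathcal{GH}}(X,X_h)+\|h\|_{C^2}^2 .$$

**Proof:** Consider configurations $z$ of $2k+2$ points in a ball of radius $\rho/8$, with no three on a common geodesic of the ball. Let $\mathcal D_g(z)=(\kappa_g(z_a,z_b))_{a<b}$. This map has $(k+1)(2k+1)$ components and only $k(2k+2)$ variables.

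Take a configuration $z^0$ at which its rank is maximal. By the constant rank theorem there is a smooth function $\Psi$, with $d\Psi\ne0$, such that $\Psi\circ\mathcal D_g=0$ on a neighborhood $\mathcal V$ of $z^0$. After relabeling and shrinking $\mathcal V$, the derivative of $\Psi$ in the $(1,2)$ component is bounded away from zero.

Center a small ball $\Omega$ at an interior point of $\gamma_{z_1^0z_2^0}$ that lies on no other segment of $z^0$. Let $\mathcal U$ be a small neighborhood of $(z_1^0,z_2^0)$, and keep the other points fixed. Then only the segment $\gamma_{z_1z_2}$ meets $\Omega$.

Take a map $\varphi:X_h\to X$ of distortion at most $2d_{\mathcal{GH}}(X,X_h)$. As a self-map of $X$ it has distortion $O(\|h\|_\infty)$. By compactness, it is uniformly close to an isometry of $X$ when $h$ is small. After composing with the inverse of this isometry, we may assume that $\varphi(z)\in\mathcal V$. Then
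$$\Psi(\mathcal D_{g+h}(z))=\Psi(\mathcal D_g(\varphi(z)))+O(d_{\mathcal{GH}}(X,X_h))=O(d_{\mathcal{GH}}(X,X_h)).$$
By (4), the left side also equals $\partial_{12}\Psi\cdot Jh(z_1,z_2)+O(\|h\|_{C^2}^2)$. $\square$

### 4.2 Perturbations That Preserve a Distance

**Lemma 6.** *Let $\gamma$ be a unit speed geodesic from $x$ to $y$, in $X$ or in its universal cover, of length $\ell\le\operatorname{diam}X+1$. Suppose that it remains minimizing when prolonged beyond $y$ by $t\in(0,\rho]$. If $e=\|h\|_{C^1}$ is small and $\int_\gamma h(\dot\gamma,\dot\gamma)=0$, then*
$$|d_{g+h}(x,y)-d_g(x,y)|\lesssim t^{-1/2}e^{3/2}.$$

**Proof:** The $(g+h)$-length of $\gamma$ is $\ell+O(e^2)$. This gives the upper bound.

For the lower bound, let $\gamma'$ be a $(g+h)$-minimizing geodesic from $x$ to $y$. Its length is $\ell'=\ell(1+O(e))$, and it satisfies the $g$-geodesic equation up to $O(e)$. Let $\theta$ be the angle between $\gamma$ and $\gamma'$ at $y$.

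Follow $\gamma'$ and then the prolongation of $\gamma$. By hinge comparison, cutting the corner at $y$ saves at least a constant times $\min(t,\ell')\theta^2$, up to an error $O(e)$. Since the prolonged $\gamma$ is minimizing, $\min(t,\ell')\theta^2\lesssim e$. Hence $\ell\theta\lesssim(e/t)^{1/2}$.

Parametrized backward from $y$, the two curves are $O(\theta+e)$ apart in $C^1$. Therefore
$$\Big|\int_{\gamma'}h(\dot\gamma',\dot\gamma')\Big|\lesssim e\ell\theta+e^2 .$$
The $g$-length of $\gamma'$ is at least $\ell$. So its $(g+h)$-length is at least $\ell-O(t^{-1/2}e^{3/2})$. $\square$

### 4.3 Proof of Theorem 2

We first choose a set $\mathcal G$ of $O(n^2)$ geodesics.

- For a random sample, let $\mathcal G$ consist of the minimizing geodesics between sample points, and put $t=n^{-4}$. Polar coordinates about $x_i$ show that the geodesic to $x_j$ fails the hypothesis of Lemma 6 with probability $O(t)$. So all of them satisfy it with probability $1-O(n^{-2})$.
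- If $X$ has no conjugate points, let $\mathcal G$ consist of all geodesics of length at most $\operatorname{diam}X+1$ between the given points. There are boundedly many for each pair. Their lifts to the universal cover satisfy the hypothesis with $t=\rho$. Both $d_g$ and $d_{g+h}$ are minima of the distances between the endpoints of these lifts.

In both cases, if $h$ integrates to zero along every $\gamma\in\mathcal G$, then
$$d_{\mathcal E}(\mathbb X_n,X_h)\lesssim n^2\|h\|_{C^1}^{3/2}. \tag{16}$$

Let $\Lambda=C_1n^{2/k}$, with $C_1$ large. Complete the space of smooth tensors supported in $\Omega$ in the Hilbert norm
$$\|h\|_\Lambda^2=\|h\|_{H^{-1/2}}^2+\Lambda^{-2s-1}\|h\|_{H^s}^2 .$$
For $z=(z_1,z_2)\in\mathcal U$, let $e_z$ represent the functional $h\mapsto Jh(z_1,z_2)$. We claim that
$$\int_{\mathcal U}\langle e_z,h\rangle^2dz\lesssim\|h\|_\Lambda^2,\qquad\|e_z\|_\Lambda\gtrsim\Lambda^{k/2}. \tag{17}$$

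The support of $h$ avoids the endpoints, so on $\mathcal U$ the function $Jh$ is a finite sum of terms $B_a^*$ applied to components of $h$. The first bound thus follows from Lemma 3.

For the second, take Fermi coordinates $(r,w)$ along $\gamma_{z_1z_2}$ and test with the thin tube
$$h=\chi_1(r)\,(\partial_1\phi)(\Lambda w)\,g .$$
Here $\chi_1\ge0$ and $\phi$ are bumps with $\partial_1\phi(0)=1$, chosen so that the support lies in $\Omega$. Then $Jh(z_1,z_2)\asymp1$. Also $\|h\|_{H^j}\lesssim\Lambda^{j-(k-1)/2}$ for $j=-1,0,s$. So $\|h\|_\Lambda\lesssim\Lambda^{-k/2}$, which proves (17).

Let $E$ be the span of the representers of the functionals $\int_\gamma h(\dot\gamma,\dot\gamma)$, $\gamma\in\mathcal G$. Sum the first bound of (17) over an orthonormal basis of $E$. This shows that, for some $z$, the projection of $e_z$ onto $E$ has squared norm $O(n^2)$. If $C_1$ is large, the projection of $e_z$ onto $E^\perp$ therefore has norm $\gtrsim\Lambda^{k/2}$.

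Smooth tensors are dense in $E^\perp$, because it has finite codimension. So for any constant $c_1>0$ there is a smooth $h\in E^\perp$ with
$$\|h\|_\Lambda=c_1\Lambda^{-s-1/2},\qquad|Jh(z_1,z_2)|\gtrsim c_1\Lambda^{-s+(k-1)/2}\asymp c_1n^{-\alpha}.$$
Since $\|h\|_{H^s}\le c_1$, we have $X_h\in\mathcal A$ for small $c_1$. By interpolation, $\|h\|_{C^j}\lesssim\Lambda^{j+k-s}$ for $j=1,2$.

Thus $\|h\|_{C^2}^2=o(n^{-\alpha})$, and Lemma 5 gives $d_{\mathcal{GH}}(X,X_h)\gtrsim n^{-\alpha}$. By (16),
$$d_{\mathcal E}(\mathbb X_n,X_h)\lesssim n^{2+3(k+1-s)/k}.$$
This is below $n^{-5s/(2k)}$ for $s\ge s_0(k)$ and $n$ large. $\square$

**Remark 2.** Lemma 5 also limits what local measurements can achieve. The segments $\gamma_{z_1z_2}$, for $z\in\mathcal U$, fill an open subset of $\Omega$. Any $n$ points leave empty a ball of radius $r\asymp n^{-1/k}$ centered on one of these segments.

Let $h$ be a nonnegative conformal bump in this ball, of height $c_1r^{s-k/2}$. Then $X_h\in\mathcal A$, and its metric agrees with $g$ near every sample point. Nevertheless,
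$$d_{\mathcal{GH}}(X,X_h)\gtrsim r^{s+1-k/2}\asymp n^{-(s+1)/k+1/2}.$$
The exponent $\alpha$ is twice this local exponent, less $1/k$.

## 5 Extensions and Conclusions

### 5.1 Extensions

The proof of Theorem 1 uses the sampling law only in §3.1. It therefore applies to any density that is bounded below, with constants depending on that bound.

Three questions remain open here:

- Does the same exponent hold for small $s$?
- Theorem 2 matches the two matrices to within $n^{-5s/(2k)}$, far below the resolution $n^{-\alpha}$, but not exactly. Does it hold with equal matrices?
- Can a manifold $\hat X$ as in Corollary 1 be found in polynomial time?

### 5.2 Conclusions

For closed manifolds bounded in a Sobolev space of sufficiently high order, we have determined, up to logarithms, the best additive term in a bound of the form (2) for a random sample. It is governed by the number of entries of the distance matrix, and is far smaller than the spacing of the points suggests. When geodesic distances are accurate, a point cloud need not cover a feature in order to detect it.
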